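# Universal Adaptability by Rounding: A Short Proof with a Sharp Bound

Claude

*Autonomous unpublished manuscript*

## 1. Universal Adaptability via Rounding: Formal Analysis

We reprove the universal adaptability theorem of Kim, Kern, Goldwasser, Kreuter, and Reingold (1), which is Theorem 1.5 of their Supplementary Information. The proof rests on one inequality, obtained by rounding predictions to 0 or 1. It has fewer ingredients than the earlier proofs we know, and it gives a sharper bound than the original. The simplification is modest: for outcomes in $[0,1]$, an argument of a few lines was already known, and ours does not beat it in length. We make the comparison precise in §B.

We begin with notation. Consider a joint distribution over a discrete covariate $X\in\mathcal X$, a real outcome $Y$, and a label $Z\in\{s,t\}$ marking source or target. As in (1), the two labels are equally likely. Given $Z=z$, write $D_z$ for the law of $(X,Y)$, $U_z(x)$ for the probability of $X=x$, and $\mathbb E_z$ for expectation. Covariate values of probability zero are discarded.

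Kim et al. also assume *ignorability*, meaning that $Y$ and $Z$ are independent given $X$. We will not need this assumption until §C.

**Multi-calibration.** We use the real-weighted formulation from (1) of the notion introduced in (2).

**Definition 1.1** (Multi-Calibration). Let $\mathcal C$ be a class of functions $\mathcal X\times[0,1]\to[0,\infty)$. A predictor $p:\mathcal X\to[0,1]$ is $(\mathcal C,\alpha)$-multi-calibrated over $D_z$ if every $c\in\mathcal C$ satisfies

$$
\big|\,\mathbb E_z[\,c(X,p(X))\,(p(X)-Y)\,]\,\big|\le\alpha .
$$

The main theorem involves only functions $c$ of the first argument. This case is also called multi-accuracy (2, 3).

### A. Propensity scores and the imbalance they leave

The goal is to estimate $\mu_t^*=\mathbb E_t[Y]$, and the error of an estimate $\mu$ is $\mathrm{er}_t(\mu)=|\mu-\mu_t^*|$.

**Definition 1.2** (Scores and Estimates). The true propensity score is $e(x)=\Pr[Z=s\mid X=x]$. A score $\sigma:\mathcal X\to(0,1]$ has odds $c_\sigma=(1-\sigma)/\sigma$, and a class of scores $\Sigma$ gives the class $\mathcal C(\Sigma)=\{c_\sigma:\sigma\in\Sigma\}$. The inverse propensity score weighted (IPSW) estimate and the estimate from a predictor $p$ are

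$$
\mu_t^{ps}(\sigma)=\mathbb E_s[c_\sigma(X)\,Y],\qquad \mu_t(p)=\mathbb E_t[p(X)].
$$

For the terms of the theorem to be defined, we take $e$ to be positive and the expectations $\mu_t^*$ and $\mu_t^{ps}(\sigma)$ to converge absolutely.

**Measuring misspecification.** A score is judged by how far its odds lie from the true odds. We also record where its weights supply too little mass and where they supply too much.

**Definition 1.3** (Misspecification and Imbalance). The misspecification error of $\sigma$ is

$$
\Delta_{st}(\sigma)=\mathbb E_s\big[\,|c_e(X)-c_\sigma(X)|\,\big].
$$

The imbalance of $\sigma$ at $x$ is $b(x)=U_t(x)-c_\sigma(x)U_s(x)$. Its total shortfall and total excess are

$$
\Delta^+=\sum_{x:\,b(x)>0}b(x),\qquad \Delta^-=\sum_{x:\,b(x)<0}|b(x)| .
$$

This $\Delta_{st}$ is the quantity used in the proof in (1). The displayed definition in our copy of the supplement has the reciprocal odds $\sigma/(1-\sigma)$. That must be a misprint, since it makes the theorem false. To see this, take $\mathcal X=\{0,1\}$, $U_s(1)=1/100$, $U_t(1)=1/2$, $Y=0$, and $p(x)=x$. Let $\Sigma=\{\sigma\}$, with $\sigma(0)=e(0)$ and $\sigma(1)=1/2$. Then $p$ is multi-calibrated with $\alpha=1/100$, the IPSW error is zero, and the reciprocal odds give misspecification $\frac1{100}(1-\frac1{50})$. Yet $\mu_t(p)$ has error $1/2$.

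### B. Short proof of universal adaptability

We now state the theorem with a sharper intermediate bound. Minimizing its right-hand side over $\sigma\in\Sigma$ gives Theorem 1.5 of (1).

**Theorem 1.4.** *Let $p:\mathcal X\to[0,1]$ be $(\mathcal C(\Sigma),\alpha)$-multi-calibrated over $D_s$. For every target $D_t$ and every $\sigma\in\Sigma$,*

$$
\begin{aligned}
\mathrm{er}_t(\mu_t(p))
&\le \mathrm{er}_t(\mu_t^{ps}(\sigma))+\max\{\Delta^+,\Delta^-\}+\alpha\\
&\le \mathrm{er}_t(\mu_t^{ps}(\sigma))+\Delta_{st}(\sigma)+\alpha .
\end{aligned}
$$

**Proof.** For the first inequality we may assume that $\Delta^\pm$ are finite, so the sums below converge absolutely. Among functions $h:\mathcal X\to[0,1]$, the sum $\sum_x b(x)h(x)$ is largest when $h$ is rounded to 1 where $b>0$ and to 0 elsewhere. It is smallest under the opposite rounding. That is,

$$
-\Delta^-\;\le\;\mathbb E_t[h(X)]-\mathbb E_s[c_\sigma(X)h(X)]\;\le\;\Delta^+ . \tag{$*$}
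$$

For $h=p$, the first expectation is $\mu_t(p)$, and multi-calibration puts the second within $\alpha$ of $\mu_t^{ps}(\sigma)$. So the two estimates, and hence their errors, differ by at most $\max\{\Delta^+,\Delta^-\}+\alpha$.

For the second inequality, Bayes' rule with equal priors gives $U_t=c_eU_s$. Therefore $\Delta_{st}(\sigma)=\sum_x|b(x)|=\Delta^++\Delta^-$. ∎

**Relation to earlier proofs.** Kim et al. rewrite $\mu_t(p)$ as a source expectation under the true odds, split those odds into $c_\sigma$ and a remainder, and bound the remainder in absolute value. Inequality $(*)$ replaces these three steps. The final comparison between the two estimates is theirs. In our proof, the true propensity score appears only in the last line, to translate the bound into their notation. In particular, the sharper bound holds even when the target has mass outside the support of the source.

The simplest earlier argument we know works with the residual $R=p(X)-Y$. Under ignorability, and with $Y\in[0,1]$, it reads

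$$
|\mathbb E_t[R]|=|\mathbb E_s[c_eR]|\le|\mathbb E_s[c_\sigma R]|+\mathbb E_s\big[|c_e-c_\sigma|\,|R|\big]\le\alpha+\Delta_{st}(\sigma).
$$

We credit it, from memory, to the treatment of distribution shift in Roth's notes (4). Its decomposition is the one behind doubly robust estimation (5). Related transfer results cover other prediction tasks (6), general linear estimands (7, Proposition 1), and general score functions (8, Theorem 9).

The residual argument needs a change of measure on labeled pairs $(X,Y)$, which rests on ignorability, and it needs bounded outcomes. Our proof uses none of these. When those hypotheses are available, $(*)$ also yields the residual bound (§C), so one inequality does the work of both earlier proofs.

The rounding step is not a new technique. It is the classical argument relating total variation to $\ell_1$ distance (9), and it is also the idea behind worst-case bounds for missing outcomes (10). Judging weights by the imbalance they leave is standard in causal inference (11).

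**Tightness of the bound.** Summing $b$ gives $\Delta^+-\Delta^-=1-\mathbb E_s[c_\sigma(X)]$. So whenever the weights have mean one,

$$
\max\{\Delta^+,\Delta^-\}=\tfrac12\,\Delta_{st}(\sigma),
$$

and Theorem 1.4 halves the misspecification term of (1).

The sharper bound can hold with equality. For $0<\gamma,\alpha<1/3$, take $\mathcal X=\{1,2,3\}$, let $\Sigma$ consist of the constant score $\sigma=1/2$, and set

$$
U_s=\left(\tfrac13,\tfrac13,\tfrac13\right),\quad
U_t=\left(\tfrac13+\gamma,\tfrac13-\gamma,\tfrac13\right),\quad
p=(1,0,3\alpha),\quad Y=\mathbf 1[X=2].
$$

Then $c_\sigma=1$, $\mathbb E_s[p(X)-Y]=\alpha$, and $\Delta^+=\Delta^-=\gamma$. Moreover,

$$
\mu_t^*=\tfrac13-\gamma,\qquad \mu_t^{ps}(\sigma)=\tfrac13,\qquad \mu_t(p)=\tfrac13+\gamma+\alpha .
$$

Both sides of the first inequality in Theorem 1.4 equal $2\gamma+\alpha$. All three terms on its right are positive, so none of their coefficients can be lowered with the others held fixed.

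### C. Beyond the mean: multi-calibration on the target

Inequality $(*)$ confines the imbalance of every $[0,1]$-valued function to one interval of length $\Delta_{st}(\sigma)$. With bounded outcomes, it applies to the true regression function as well as to $p$. This gives the prediction guarantee, Theorem 1.6 of (1), with its term $2\delta_{st}$ reduced to $\delta_{st}$.

**Theorem 1.5.** *Assume ignorability and $Y\in[0,1]$, and let $\delta_{st}=\inf_{\sigma\in\Sigma}\Delta_{st}(\sigma)$. Let $\mathcal F$ be a class of functions $\mathcal X\times[0,1]\to[0,1]$, and let $\mathcal C(\Sigma)\otimes\mathcal F$ consist of the products $c_\sigma(x)f(x,v)$ with $\sigma\in\Sigma$ and $f\in\mathcal F$. If $p$ is $(\mathcal C(\Sigma)\otimes\mathcal F,\alpha)$-multi-calibrated over $D_s$, then it is $(\mathcal F,\alpha+\delta_{st})$-multi-calibrated over $D_t$.*

**Proof.** We may assume $\delta_{st}<\infty$. Fix $f\in\mathcal F$ and $\sigma\in\Sigma$ with $\Delta_{st}(\sigma)<\infty$. Put $g(x)=f(x,p(x))$ and $p^*(x)=\mathbb E[Y\mid X=x]$. Both $gp$ and $gp^*$ take values in $[0,1]$. Applying $(*)$ to each and subtracting gives

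$$
\big|\,\mathbb E_t[g\,(p-p^*)]-\mathbb E_s[c_\sigma g\,(p-p^*)]\,\big|\le\Delta^++\Delta^-=\Delta_{st}(\sigma).
$$

By ignorability, $p^*(X)$ is the conditional mean of $Y$ under both $D_s$ and $D_t$, so we may replace it by $Y$ in both expectations. The source expectation then has absolute value at most $\alpha$, by hypothesis. Taking the infimum over $\sigma$ completes the proof. ∎

With $\mathcal F=\{1\}$, this recovers the residual bound $\mathrm{er}_t(\mu_t(p))\le\alpha+\delta_{st}$. The residual argument also proves Theorem 1.5, so we claim no novelty for its conclusion.
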